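# Sharp majorization conditions for linear combinations of independent random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan, Xu and Hu (*Bernoulli* **19** (2013) 1776–1789) compared sums $\sum_{i=1}^n a_iX_i$ in the usual stochastic order when each $\psi^{-1}(X_i)$ has a log-concave density and the vectors $\phi^{-1}(\mathbf a)$ are ordered by majorization. They left open the problem of finding the best $\phi$ for a given $\psi$. We solve it for all positive, continuous and strictly monotone transforms: if any $\phi$ works, then a best one exists, and it is an explicit power or the exponential function. We then ask whether the resulting weak majorization is necessary for the comparison to hold over the whole class of distributions. For i.i.d. variables with $X_i^p$ log-concave ($p\ne1$, with $\log X_i$ for $p=0$), it is necessary if and only if $n=2$ or $p=0$. For $n\ge3$, the sharp exponent in a necessary condition is $\min\{1,-p\}$ if $p\le0$, and $1$ if $p>0$. For independent variables ordered by likelihood ratio, we characterize the $\psi$ for which the best sufficient condition is necessary.

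## 1. Introduction

The distribution of a linear combination
$$S_{\mathbf a}=\sum_{i=1}^n a_iX_i,\qquad \mathbf a\in(0,\infty)^n,$$
of independent positive random variables is seldom available in closed form. In reliability, statistics and insurance, one therefore looks for conditions on the weights that order two such sums over a large class of distributions.

Let the $X_i$ be i.i.d., let $X_i^p$ have a log-concave density, and put $q=p/(p-1)$. For $0<p<1$, Karlin and Rinott [2] proved that
$$(a_1^q,\dots,a_n^q)\succeq_{\rm m}(b_1^q,\dots,b_n^q)\quad\Longrightarrow\quad S_{\mathbf a}\ge_{\rm st}S_{\mathbf b}.\tag{1.1}$$
Yu [10] obtained the case $p=q=0$, in which powers are read as logarithms, and the reversed inequality for $p>1$. Xu and Hu [9] extended the logarithmic case to variables ordered by likelihood ratio.

Pan, Xu and Hu [5] placed these results, together with the case $p<0$, in one framework. If $\psi^{-1}(X_i)$ has a log-concave density, then
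$$\phi^{-1}(\mathbf a)\succeq_{\rm m}\phi^{-1}(\mathbf b)\quad\Longrightarrow\quad S_{\mathbf a}\ge_{\rm st}S_{\mathbf b},\tag{1.2}$$
provided that $\phi$ and $\psi$ are strictly monotone $C^2$ functions with
$$\phi''(u)\ge0,\qquad \phi''(u)\psi''(v)\phi(u)\psi(v)\ge[\phi'(u)\psi'(v)]^2.\tag{1.3}$$
The inequality is reversed if $\phi''\le0$. Both statements have versions for variables ordered by likelihood ratio, and extensions to dependent variables appear in [3, 6].

All of these conditions are sufficient ones. Remark 3.10 of [5] records a question of the referees: is there a best $\phi$ for a given $\psi$? The partial answer given there compares transforms already known to satisfy the Hessian condition. We prove the following three results on how far the inequalities can be improved.

1. For positive, continuous and strictly monotone $\phi$ and $\psi$, (1.2) holds over the whole class if and only if $\phi(u)\psi(v)$ is jointly convex. In particular, (1.3) cannot be weakened. If any $\phi$ works, the best one is a power or the exponential function. The reversed inequality behaves in the same way (Section 3).

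2. For i.i.d. variables and $p\ne1$, the weak form of the majorization in (1.1) is necessary for a comparison over the whole class exactly when $n=2$ or $p=0$. In all other cases there are valid comparisons that no choice of $\phi$ detects. We find the strongest weak majorization of powers that every valid comparison must satisfy (Section 4).

3. For variables ordered by likelihood ratio, and any $\psi$ that admits some $\phi$, the best sufficient condition is necessary exactly when $\psi$ is close to its extremal power on arbitrarily long ranges. This includes all the power cases $p\ne1$ (Section 5).

## 2. Preliminaries

We write $X\ge_{\rm st}Y$ if $\mathsf P(X>t)\ge\mathsf P(Y>t)$ for all $t$. We write $X\ge_{\rm lr}Y$ if the densities satisfy $f_X(x)f_Y(y)\ge f_X(y)f_Y(x)$ for $x\ge y$. Functions act on vectors coordinatewise, and $\mathbf a^\downarrow$, $\mathbf a^\uparrow$ are the decreasing and increasing rearrangements of $\mathbf a$.

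**Definition 2.1.** A *transform* is a continuous, strictly increasing function from an open interval into $(0,\infty)$. For a transform $\psi$ with domain $I$, let $\mathcal L(\psi)$ be the class of variables $\psi(Y)$, where $Y$ has a log-concave density on $I$.

Decreasing functions need no separate treatment, since a change of sign preserves both log-concavity and majorization.

For $x>0$, put $\ell_r(x)=x^r/r$ if $r\neq0$, and $\ell_0(x)=\log x$. The inverse $e_r=\ell_r^{-1}$ is a transform, and we write $\mathcal L_p=\mathcal L(e_p)$. Whenever $p\ne1$, the letter $q$ denotes $p/(p-1)$, so that $(1-p)(1-q)=1$.

**Definition 2.2.** For $\mathbf u,\mathbf v\in\mathbb R^n$, we write

- $\mathbf u\succeq_{\rm w}\mathbf v$ if $\sum_{i\le k}u_i^\downarrow\ge\sum_{i\le k}v_i^\downarrow$ for all $k$;
- $\mathbf u\succeq^{\rm w}\mathbf v$ if $\sum_{i\le k}u_i^\uparrow\le\sum_{i\le k}v_i^\uparrow$ for all $k$;
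- $\mathbf u\succeq_{\rm m}\mathbf v$ if both relations hold.

For positive vectors, $\mathbf a\succeq_r\mathbf b$ means $\ell_r(\mathbf a)\succeq_{\rm w}\ell_r(\mathbf b)$, and $\mathbf a\succeq^r\mathbf b$ means $\ell_r(\mathbf a)\succeq^{\rm w}\ell_r(\mathbf b)$.

We use three standard facts from [4], together with their counterparts for $\succeq^{\rm w}$ obtained by changing signs.

- If $\sum(u_i-t)_+\ge\sum(v_i-t)_+$ for all $t\in\{u_1,\dots,u_n\}$, then $\mathbf u\succeq_{\rm w}\mathbf v$.
- If $\mathbf u\succeq_{\rm w}\mathbf v$, then $\mathbf v$ lies coordinatewise below a convex combination of permutations of $\mathbf u$.
- Increasing convex functions preserve $\succeq_{\rm w}$.

In particular, $\succeq_r$ becomes weaker as $r$ increases, and $\succeq^r$ becomes weaker as $r$ decreases.

**Definition 2.3.** The *indices* of a transform $\psi$ are
$$p_+(\psi)=\inf\{p:\ell_p\circ\psi\text{ is convex}\},\qquad p_-(\psi)=\sup\{p:\ell_p\circ\psi\text{ is concave}\}.$$

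Let $M_p(x,x')=e_p\big(\tfrac12\ell_p(x)+\tfrac12\ell_p(x')\big)$ be the power mean. Convexity of $\ell_p\circ\psi$ says that $\psi(\frac{v+v'}2)\le M_p(\psi(v),\psi(v'))$ for all $v,v'$. The mean $M_p$ increases continuously from the minimum to the maximum as $p$ runs over $\mathbb R$. Hence $p_+>-\infty$, $p_-<\infty$ and $p_-\le p_+$, and each index is attained when it is finite. If $\psi$ is $C^2$ with $\psi'>0$, differentiation gives
$$p_+(\psi)=\sup\Big(1-\frac{\psi\psi''}{\psi'^2}\Big),\qquad p_-(\psi)=\inf\Big(1-\frac{\psi\psi''}{\psi'^2}\Big).\tag{2.1}$$

**Lemma 2.4 ([7]).** Finite marginals of a log-concave function are log-concave. If a random vector $\mathbf Y$ has a log-concave density and $A,A'$ are convex sets, then
$$\mathsf P\big(\mathbf Y\in\tfrac12(A+A')\big)^2\ge\mathsf P(\mathbf Y\in A)\,\mathsf P(\mathbf Y\in A').$$

**Lemma 2.5 ([8]).** If $X_1\ge_{\rm lr}\dots\ge_{\rm lr}X_n$ are independent, then $S_{\mathbf a^\uparrow}\le_{\rm st}S_{\mathbf a}\le_{\rm st}S_{\mathbf a^\downarrow}$.

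The next lemma is Theorems 4.5 and 4.6 of [5] without the smoothness assumption. The argument goes back to [2].

**Lemma 2.6.** Let $\phi,\psi$ be transforms, and let $X_1\ge_{\rm lr}\dots\ge_{\rm lr}X_n$ be independent members of $\mathcal L(\psi)$.

(i) If $\phi(u)\psi(v)$ is convex and $\phi^{-1}(\mathbf a)\succeq_{\rm w}\phi^{-1}(\mathbf b)$, then $S_{\mathbf a^\downarrow}\ge_{\rm st}S_{\mathbf b^\downarrow}$.

(ii) If $\phi(u)\psi(v)$ is concave and $\phi^{-1}(\mathbf a)\succeq^{\rm w}\phi^{-1}(\mathbf b)$, then $S_{\mathbf a^\uparrow}\le_{\rm st}S_{\mathbf b^\uparrow}$.

*Proof.* In both cases $\psi$ is locally bi-Lipschitz, so members of $\mathcal L(\psi)$ have densities. In (i), the function $h(\mathbf c)=\mathsf P(\sum\phi(c_i)X_i\le t)$ is log-concave by Lemma 2.4. By Lemma 2.5, its minimum over the permutations of $\mathbf u=\phi^{-1}(\mathbf a^\downarrow)$ is $h(\mathbf u)$. Hence $h\ge h(\mathbf u)$ on their convex hull. Since $h$ is decreasing, $h(\phi^{-1}(\mathbf b^\downarrow))\ge h(\mathbf u)$. For (ii), use $h(\mathbf c)=\mathsf P(\sum\phi(c_i)X_i>t)$ and $\mathbf u=\phi^{-1}(\mathbf a^\uparrow)$. ∎

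## 3. I.i.d. random variables: the best transform

Truncated exponential distributions turn a stochastic comparison into additive inequalities for the weights.

**Lemma 3.1.** Let $\psi$ be a transform and $K$ a nondegenerate compact interval in its domain. Suppose that $S_{\mathbf a}\ge_{\rm st}S_{\mathbf b}$ whenever the $\psi^{-1}(X_i)$ are i.i.d. with a log-affine density on $K$. Then, for every $\mu\in\mathbb R$, the inequality $\sum G(a_i)\ge\sum G(b_i)$ holds for each of the functions
$$G^-_\mu(c)=\min_{v\in K}\{c\psi(v)-\mu v\},\qquad G^+_\mu(c)=\max_{v\in K}\{c\psi(v)-\mu v\}.$$
If $\psi=e_p$ with $p\ne1$, and the hypothesis holds for every $K$, then $\sum\ell_q(a_i)\ge\sum\ell_q(b_i)$.

*Proof.* Take the density proportional to $e^{-\lambda\mu v}$ on $K$, where $\lambda\ne0$. For either sign of $\lambda$, the quantity $\lambda^{-1}\log\mathsf Ee^{\lambda S}$ is increasing in the stochastic order. After the normalizing constants cancel, we obtain
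$$\sum_i\frac1\lambda\log\int_Ke^{\lambda(a_i\psi(v)-\mu v)}\,dv\ \ge\ \sum_i\frac1\lambda\log\int_Ke^{\lambda(b_i\psi(v)-\mu v)}\,dv.$$
Letting $\lambda\to\pm\infty$ proves the first assertion.

The function $x\mapsto cx-\ell_p(x)$ has its minimum (if $p<1$) or maximum (if $p>1$) at $x=c^{q-1}$. The extreme value is $\ell_q(c)$ plus a constant independent of $c$. Taking $\mu=1$ and $K$ large gives the second assertion. ∎

**Theorem 3.2.** Let $\phi,\psi$ be transforms, and fix $n\ge2$. The following statements are equivalent.

(i) $\phi^{-1}(\mathbf a)\succeq_{\rm m}\phi^{-1}(\mathbf b)$ implies $S_{\mathbf a}\ge_{\rm st}S_{\mathbf b}$ for all i.i.d. $X_1,\dots,X_n$ in $\mathcal L(\psi)$.

(ii) $\phi(u)\psi(v)$ is convex in $(u,v)$.

(iii) $p=p_+(\psi)<1$, and $\ell_q\circ\phi$ is convex.

They remain equivalent with $\le_{\rm st}$ in (i), with "concave" in (ii) and (iii), and with $p=p_-(\psi)>1$ in (iii).

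*Proof.* Lemma 2.6 gives (ii) ⇒ (i).

(i) ⇒ (ii). Apply Lemma 3.1 to two vectors whose first two coordinates are $(\phi(u),\phi(u'))$ and $(\phi(\frac{u+u'}2),\phi(\frac{u+u'}2))$, and whose other coordinates agree. It shows that the continuous function $G_\mu^-\circ\phi$ is convex for every $K$ and $\mu$. The choice $\mu=0$ shows that $\phi$ is convex. Fix a point $u_0$ at which $\phi$ is differentiable. Then $\phi'(u_0)>0$.

Suppose that $\psi$ is not convex. Then there is an interval $K=[v_0,v_1]$ on which $\psi$ lies above its chord. Let $\mu$ be $\phi(u_0)$ times the slope of this chord. Both endpoints attain the minimum defining $G_\mu^-(\phi(u_0))$. Thus the two functions
$$u\mapsto\phi(u)\psi(v_j)-\mu v_j,\qquad j=0,1,$$
lie above the convex function $G_\mu^-\circ\phi$ and touch it at $u_0$. A subgradient at $u_0$ must then equal both $\phi'(u_0)\psi(v_0)$ and $\phi'(u_0)\psi(v_1)$, which is impossible.

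So $\psi$ is convex. For any $K$ and any $v$ in its interior, a supporting line of $\psi$ at $v$ gives
$$\phi(u)\psi(v)=\max_\mu\{G^-_\mu(\phi(u))+\mu v\}.$$
The right side is convex in $(u,v)$, and (ii) follows. For the concave version, use $G_\mu^+$ and reverse the inequalities.

(iii) ⇒ (ii). We have $e_r'=e_r^{1-r}$ and $e_r''=(1-r)e_r^{1-2r}$. Hence the Hessian of $e_q(s)e_p(t)$ has determinant zero, and its diagonal entries have the sign of $1-p$. This function is therefore increasing in each variable, convex if $p<1$, and concave if $p>1$. Now substitute $s=\ell_q(\phi(u))$ and $t=\ell_p(\psi(v))$.

(ii) ⇒ (iii). Let $\phi_\delta$ and $\psi_\varepsilon$ be convolutions with smooth nonnegative approximate identities of compact support, defined on slightly smaller intervals. Their derivatives are positive, and their product is again convex (respectively, concave). Put $\kappa(f)=\inf f|f''|/f'^2$. The Hessian determinant of the product is nonnegative, so
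$$\kappa(\phi_\delta)\,\kappa(\psi_\varepsilon)\ge1.$$

In the convex case, (2.1) shows that $\ell_r\circ\psi_\varepsilon$ is convex for $r=1-1/\kappa(\phi_\delta)$. Letting $\varepsilon\to0$ gives $p\le1-1/\kappa(\phi_\delta)<1$. Equivalently, $\kappa(\phi_\delta)\ge1-q$. Thus $\ell_q\circ\phi_\delta$ is convex, and we let $\delta\to0$.

In the concave case, the same steps give $p\ge1+1/\kappa(\phi_\delta)>1$ and $\kappa(\phi_\delta)\ge q-1$. Hence $\ell_q\circ\phi$ is concave. ∎

The question in [5, Remark 3.10] now has a complete answer.

**Corollary 3.3.** Let $\psi$ be a transform and $n\ge2$. If $p_+(\psi)\ge1$, then no transform $\phi$ satisfies Theorem 3.2(i). If $p=p_+(\psi)<1$, then $\phi=e_q$ does. It is the best choice, in the sense that every $\phi$ satisfying Theorem 3.2(i) has
$$\phi^{-1}(\mathbf a)\succeq_{\rm w}\phi^{-1}(\mathbf b)\quad\Longrightarrow\quad\mathbf a\succeq_q\mathbf b.$$
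For the reversed inequality, some $\phi$ works if and only if $p=p_-(\psi)>1$. In that case $e_q$ is again the best choice, with $\succeq^{\rm w}$ and $\succeq^q$ in the display.

*Proof.* By Theorem 3.2(iii), the increasing function $\ell_q\circ\phi$ is convex (respectively, concave), so it preserves $\succeq_{\rm w}$ (respectively, $\succeq^{\rm w}$). ∎

**Remark 3.4.** By Lemma 2.6, the same transforms work for variables ordered by likelihood ratio, so $e_q$ is the best choice there as well. The analytic equivalence of (ii) and (iii) is in the spirit of the convexity indices of Debreu and Koopmans [1]. The main point of the theorem is the implication (i) ⇒ (ii).

## 4. I.i.d. random variables: necessary conditions on the weights

Corollary 3.3 concerns conditions of majorization type. We now consider all pairs of weights that can be compared over $\mathcal L_p$. For $p\ne1$, call $(\mathbf a,\mathbf b)$ *$p$-comparable* if, for all i.i.d. $X_1,\dots,X_n$ in $\mathcal L_p$,
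$$S_{\mathbf a}\ge_{\rm st}S_{\mathbf b}\quad(\text{when }p<1),\qquad S_{\mathbf a}\le_{\rm st}S_{\mathbf b}\quad(\text{when }p>1).$$

**Theorem 4.1.** Let $p\ne1$ and $n\ge2$, and put
$$\rho=\begin{cases}q,&n=2,\\ \min\{1,-p\},&n\ge3,\ p\le0,\\ 1,&n\ge3,\ p>0.\end{cases}$$

(i) Let $p<1$. The relation $\mathbf a\succeq_r\mathbf b$ is sufficient for $p$-comparability if and only if $r\le q$. It is necessary if and only if $r\ge\rho$.

(ii) Let $p>1$. The relation $\mathbf a\succeq^r\mathbf b$ is sufficient for $p$-comparability if and only if $r\ge q$. It is necessary if and only if $r\le\rho$.

The hardest part is to construct comparable pairs showing that $\rho$ is sharp for $n\ge3$. The case $n=2$ shows that comparisons of two summands at a time yield nothing beyond the exponent $q$. We therefore need an inequality for three summands.

**Lemma 4.2.** Let $p\notin\{0,1\}$ and $\tau>1$. Let $a_1>a_2>a_3>0$ if $p<1$, and $0<a_1<a_2<a_3$ if $p>1$. If $p<0$, assume in addition that
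$$\tau>(a_1/a_2)^{1+p},\qquad a_2/a_1+1/\tau<1.\tag{4.1}$$
Then there is a finite constant $C=C(p,\mathbf a,\tau)$ such that
$$\mathsf E\big[(\tau X_1-X_2+CX_3)\,h(S_{\mathbf a})\big]\ge0\tag{4.2}$$
for all i.i.d. $X_1,X_2,X_3$ in $\mathcal L_p$ and all continuous $h\ge0$ with compact support in $(0,\infty)$.

*Proof.* Let $g$ be the log-concave density of $\ell_p(X_1)$. On the triangle $\Delta=\{\mathbf x\in(0,\infty)^3:\sum a_ix_i=1\}$, put
$$y_i=\ell_p(x_i),\qquad s=y_1+y_2+y_3,\qquad z_i=a_ix_i^{1-p}.$$
For $t>0$, define
$$w(\mathbf x)=\prod_{i=1}^3g(t^py_i),\qquad d\nu=w(\mathbf x)\,(x_1x_2x_3)^{p-1}\,\frac{dx_1\,dx_2}{a_3}.$$
The substitution $\mathbf X=t\mathbf x$ shows that $S_{\mathbf a}$ has density $t^{3p-1}\nu(\Delta)$. In particular, $\nu$ is finite for almost every $t$. The same substitution reduces (4.2) to
$$\int_\Delta(x_2-\tau x_1)\,d\nu\le C\int_\Delta x_3\,d\nu,\tag{4.3}$$
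with $C$ independent of $g$ and $t$. All constants below are independent of $g$ and $t$.

We use two properties of $\nu$. First, $w$ is symmetric and log-concave in $\mathbf y$, and hence Schur-concave. In dimension three this gives
$$s(\mathbf x')=s(\mathbf x),\quad\max\mathbf x'\le\max\mathbf x,\quad\min\mathbf x'\ge\min\mathbf x\quad\Longrightarrow\quad w(\mathbf x')\ge w(\mathbf x).\tag{4.4}$$
Second, let $\{i,j,k\}=\{1,2,3\}$. On a segment of $\Delta$ with $x_i$ fixed, $s$ is strictly convex or strictly concave, and its derivative vanishes exactly where $z_j=z_k$. Thus $(y_i,s)$ is a smooth coordinate system on each of the sets $\{z_j>z_k\}$ and $\{z_j<z_k\}$. Computing the Jacobian gives
$$d\nu=\frac{w\,dy_i\,ds}{|z_j-z_k|}.\tag{4.5}$$

For $\delta>0$, let
$$N_\delta=\{\mathbf x\in\Delta:x_2\ge\tau x_1,\ x_3\le\delta\},\qquad A=\int_\Delta(\tau x_1-x_2)_+\,d\nu.$$
Since $x_2<1/a_2$ on $\Delta$,
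$$\int_\Delta(x_2-\tau x_1)\,d\nu\le\int_{N_\delta}x_2\,d\nu-A+\frac1{a_2\delta}\int_\Delta x_3\,d\nu.\tag{4.6}$$
It remains to control the integral over $N_\delta$ for one suitable $\delta$.

**(1) The case $p>0$.** Here $s$ is continuous on the closed triangle $\overline\Delta$. Fix $\mathbf x^0$ in the compact set
$$E=\{\mathbf x\in\overline\Delta:x_3=0,\ x_2\ge\tau x_1\}.$$
Then $x_2^0>x_1^0\ge0$. Let $P$ be the relative interior of the convex hull of the permutations of $\mathbf y^0$. It is an open subset of the plane $s=s(\mathbf x^0)$, and its points satisfy $0<y_i<y_2^0$.

Consider $F(\mathbf y)=\sum a_i(py_i)^{1/p}$. At the points obtained from $\mathbf y^0$ by the transpositions $(1\,2)$ and $(2\,3)$, it takes the values
$$1+(a_1-a_2)(x_2^0-x_1^0)\qquad\text{and}\qquad1+(a_3-a_2)x_2^0.$$
These lie strictly on opposite sides of $1$. Hence $F(\mathbf y^*)=1$ at some $\mathbf y^*\in P$, and $\mathbf y^*$ is neither a maximum nor a minimum point of $F$ on $P$. Since $F$ is convex or concave, its gradient $(z_1,z_2,z_3)$ at $\mathbf y^*$ is not a multiple of $(1,1,1)$. We have thus found $\mathbf x^*\in\Delta$ with
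$$s(\mathbf x^*)=s(\mathbf x^0),\qquad\max\mathbf x^*<x_2^0,\qquad z_j(\mathbf x^*)\ne z_k(\mathbf x^*)\ \text{ for some }j,k.$$

In the corresponding coordinates $(y_i,s)$, let $Q\subset\Delta$ be a closed square centered at $\mathbf x^*$, so small that $\max\mathbf x<x_2^0$ on $Q$. Choose an open neighborhood $U$ of $\mathbf x^0$ in $\overline\Delta$ such that, on $U\cap\Delta$:

- $s$ takes values in $s(Q)$;
- $x_2$ is larger, and $x_3$ is smaller, than every coordinate of every point of $Q$;
- $z_2-z_3$ has constant sign and is bounded away from zero.

The last requirement can be met because, as $\mathbf x\to\mathbf x^0$, $z_2$ has a finite positive limit while $z_3$ tends to $0$ or $\infty$.

Let $\bar w(s)$ be the average of $w$, with respect to $y_i$, over the section of $Q$ at level $s$. By (4.4), $w(\mathbf x)\le\bar w(s(\mathbf x))$ on $U\cap\Delta$. The coordinate $y_1$ is bounded on $\Delta$, and $Q$ is a compact subset of $\Delta$. Therefore (4.5) gives
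$$\nu(U\cap\Delta)\le C_1\int_{s(Q)}\bar w(s)\,ds\le C_2\,\nu(Q)\le C_3\int_\Delta x_3\,d\nu.$$
Finitely many such sets $U$ cover $E$, and they cover $N_\delta$ when $\delta$ is small. Together with (4.6), this proves (4.3).

**(2) The case $p=-\gamma<0$.** We show that $\int_{N_\delta}x_2\,d\nu\le A$ for a suitable $\delta$. Put $u_i=x_i^{-\gamma}$ and $\sigma=u_1+u_2+u_3$. Formula (4.5) becomes
$$d\nu=\frac{w\,du_i\,d\sigma}{\gamma^2|z_j-z_k|}.$$
Let $L$ be a large integer and $\delta=(L^2+2L)^{-1/\gamma}$. On $N_\delta$ we have $1-a_3\delta\le(a_1/\tau+a_2)x_2$. By (4.1), it follows for large $L$ that
$$x_2>1/a_1\quad\text{and}\quad z_3\le z_2/2\qquad\text{on }N_\delta.\tag{4.7}$$

Split $N_\delta$ into $N'=N_\delta\cap\{u_1\ge L\}$ and $N''=N_\delta\cap\{u_1<L\}$. Take $c=0$ if $\mathbf x\in N'$, and any $c\in\{L,2L,\dots,L^2\}$ if $\mathbf x\in N''$. We look for a point $\mathbf x'=T_c\mathbf x\in\Delta$ with
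$$u_2'=u_1+c,\qquad u_3'=u_2+u_3-c-u_1',\qquad a_1^\gamma<u_1'<(2a_1)^\gamma.$$
If $L\ge(2a_1)^\gamma$, then $u_2',u_3'\ge L$ throughout this range of $u_1'$. So, for large $L$, the sum $\sum a_ix_i'$ exceeds $1$ at the left endpoint of the range and is less than $1$ at the right endpoint. A solution therefore exists.

As $L\to\infty$, these solutions tend uniformly to $(1/a_1,0,0)$. In particular, $z_1'>z_3'$ for large $L$, and so the solution is unique. With coordinates $(u_1,\sigma)$ on $N_\delta$ and $(u_2,\sigma)$ on $\{z_1>z_3\}$, the map $T_c$ is the translation by $(c,0)$.

We claim that $w(T_c\mathbf x)\ge w(\mathbf x)$. By (4.7), $\max\mathbf x'=x_1'<1/a_1<x_2$. This also gives $u_1'>u_2$, and hence $u_3'<u_3$. Next, $u_1'\le L\le u_3$. Finally, $u_2'=u_1$ on $N'$, while $u_2'\le L^2+L\le u_3$ on $N''$. Thus $\max\mathbf u'\le\max\mathbf u$, that is, $\min\mathbf x'\ge\min\mathbf x$. The claim follows from (4.4).

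We now compare the remaining factors in the integrands. Uniformly as $L\to\infty$,
$$\frac{\tau x_1'-x_2'}{z_1'-z_3'}\to\tau a_1^{\gamma-1}\ \text{ on all the images},\qquad\frac{x_2}{z_2-z_3}\to a_2^{\gamma-1}\ \text{ on }N'.$$
On $N''$, (4.7) gives $x_2/(z_2-z_3)\le2a_1^\gamma/a_2$. Applying $T_0$ to $N'$, we obtain
$$\int_{N'}x_2\,d\nu\le\big(\tau^{-1}(a_1/a_2)^{1-\gamma}+o(1)\big)A.$$
The $L$ images $T_{jL}N''$ are disjoint, because $jL<u_2'<(j+1)L$ on the $j$th one. Hence
$$\int_{N''}x_2\,d\nu\le O(1/L)\,A.$$
By (4.1), these two bounds add up to at most $A$ for large $L$. Now (4.6) gives (4.3). ∎

*Proof of Theorem 4.1.* The function $\ell_q\circ e_r$ is convex exactly when $r\le q$, and concave exactly when $r\ge q$. The statements about sufficiency therefore follow from Theorem 3.2 and Lemma 2.6.

*Necessity at $r=\rho$.* Let $(\mathbf a,\mathbf b)$ be $p$-comparable, and fix $t>0$. In Lemma 3.1, take $K=[\ell_p(\varepsilon),\ell_p(1)]$ and $\mu=t/|K|$, where $0<\varepsilon<1$.

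If $p<1$, then $e_p$ is convex, so $G^+_\mu(c)=\max\{\varepsilon c,c-t\}$ up to an additive constant. Letting $\varepsilon\to0$ gives $\sum(a_i-t)_+\ge\sum(b_i-t)_+$. Hence $\mathbf a\succeq_1\mathbf b$.

If $p>1$, then $G^-_\mu(c)=\min\{\varepsilon c,c-t\}$ up to a constant. Exchanging the roles of $\mathbf a$ and $\mathbf b$ in Lemma 3.1 gives $\sum(t-a_i)_+\ge\sum(t-b_i)_+$. Hence $\mathbf a\succeq^1\mathbf b$.

For $n=2$, these relations supply the inequality for $k=1$ in Definition 2.2, whatever the exponent. The last part of Lemma 3.1 supplies the inequality for $k=2$ with exponent $q$.

For $n\ge3$, it remains to prove that $\mathbf a\succeq_\gamma\mathbf b$ when $p=-\gamma\le0$. Let $\ell_p(X_i)$ be uniform on $[\ell_p(1)-L,\ell_p(1)]$. For fixed $c,t>0$ and large $L$,
$$L\,\mathsf P(cX_1>t)=t^{-\gamma}\big(\ell_\gamma(c)-\ell_\gamma(t)\big)_+.$$
If $S_{\mathbf a}>t$ and $0<\varepsilon<t$, then either one summand exceeds $t-\varepsilon$, or two summands exceed $\varepsilon/n$. The second event has probability $O(L^{-2})$. Using Bonferroni's inequality for the lower bound and letting $\varepsilon\to0$, we find
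$$\lim_{L\to\infty}L\,\mathsf P(S_{\mathbf a}>t)=t^{-\gamma}\sum_i\big(\ell_\gamma(a_i)-\ell_\gamma(t)\big)_+.$$
Comparison with the same limit for $\mathbf b$ gives $\mathbf a\succeq_\gamma\mathbf b$.

*Sharpness of $\rho$.* Let $r<\rho$ if $p<1$, and $r>\rho$ if $p>1$. We construct a $p$-comparable pair that violates the inequality for $k=2$ with exponent $r$. Such a pair extends to any larger $n$ by appending common weights, small ones if $p<1$ and large ones if $p>1$.

If $n=2$ or $p=0$, then $\rho=q$. Take $a_1\ne a_2$ and $b_1=b_2=M_q(a_1,a_2)$. This pair is $p$-comparable. It violates the required inequality because $M_r(a_1,a_2)$ is strictly increasing in $r$.

Now let $n=3$ and $p\ne0$. There are a number $\tau$ and a nonempty open set $O$ of weight vectors $\mathbf c$ that satisfy the hypotheses of Lemma 4.2 and
$$\tau<(c_1/c_2)^{1-r}.\tag{4.8}$$
For $p>1$, this holds because the right side exceeds $1$. For $p<1$, choose $r'\in(r,\rho)$ and a large $\beta$, put $\tau=\beta^{1-r'}$, and take $c_1/c_2$ close to $\beta$.

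For $C\in\mathbb N$, let $O_C$ be the set of weight vectors in $O$ for which (4.2) holds with the constant $C$, for all admissible distributions and all $h$. By dominated convergence, $O_C$ is closed in $O$. By Lemma 4.2, these sets cover $O$. Baire's theorem shows that some $O_C$ contains a ball, and hence a segment
$$\mathbf c(\theta)=\mathbf c+\theta(\tau,-1,C),\qquad0\le\theta\le\varepsilon.$$
For $H(x)=\int_0^xh$, (4.2) says that $\frac d{d\theta}\mathsf EH(S_{\mathbf c(\theta)})\ge0$. Such functions $H$ approximate the indicators of half-lines. Therefore
$$S_{\mathbf c(\varepsilon)}\ge_{\rm st}S_{\mathbf c(0)}\qquad\text{for all i.i.d. variables in }\mathcal L_p.$$
On the other hand, by (4.8),
$$\frac d{d\theta}\big[\ell_r(c_1(\theta))+\ell_r(c_2(\theta))\big]=\tau c_1(\theta)^{r-1}-c_2(\theta)^{r-1}<0.$$
If $p<1$, the first two weights are the two largest, and we take $(\mathbf a,\mathbf b)=(\mathbf c(\varepsilon),\mathbf c(0))$. If $p>1$, they are the two smallest, and we take $(\mathbf a,\mathbf b)=(\mathbf c(0),\mathbf c(\varepsilon))$. ∎

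Since $\rho=q$ only when $n=2$ or $p=0$, Theorem 4.1 and Corollary 3.3 give the following.

**Corollary 4.3.** Let $p\ne1$ and $n\ge2$. Then $p$-comparability is equivalent to $\mathbf a\succeq_q\mathbf b$ (for $p<1$), or to $\mathbf a\succeq^q\mathbf b$ (for $p>1$), if and only if $n=2$ or $p=0$. In every other case, some $p$-comparable pairs are covered by no admissible transform $\phi$.

**Remark 4.4.** Take $p=2$, a class that contains the Rayleigh distribution. For every $r>1$, there are $\mathbf a,\mathbf b\in(0,\infty)^3$ such that $S_{\mathbf a}\le_{\rm st}S_{\mathbf b}$ over the whole class, although
$$(a_1^\uparrow)^r+(a_2^\uparrow)^r>(b_1^\uparrow)^r+(b_2^\uparrow)^r.$$
For $r=1$ there is no such pair. Our proof establishes the existence of these pairs but does not give their numerical values. Also, for $n\ge3$ and $p\notin\{0,1\}$, Theorem 4.1 places $p$-comparability between two sharp bounds and does not describe it exactly.

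## 5. Non-i.i.d. random variables

We return to a general transform $\psi$ with domain $I$. By Corollary 3.3, a transform $\phi$ is available in exactly two cases:

- the *convex case* $p=p_+(\psi)<1$;
- the *concave case* $p=p_-(\psi)>1$.

In these cases $V=\ell_p\circ\psi$ is convex or concave, respectively. For $x\in\psi(I)$, let $D(x)$ be the right derivative of $V$ at $\psi^{-1}(x)$. The function $D$ is positive and monotone, and it is constant when $\psi=e_p$.

**Definition 5.1.** The transform $\psi$ is *flat* if, for every $R>1$,
$$\inf\big\{|\log D(Rx)-\log D(x)|:\ x,Rx\in\psi(I)\big\}=0,$$
where the infimum of the empty set is $\infty$.

**Theorem 5.2.** Let $n\ge2$, and let $\psi$ be in the convex case. Then $\mathbf a\succeq_q\mathbf b$ implies that
$$S_{\mathbf a^\downarrow}\ge_{\rm st}S_{\mathbf b^\downarrow}\quad\text{for all independent }X_1\ge_{\rm lr}\dots\ge_{\rm lr}X_n\text{ in }\mathcal L(\psi).\tag{5.1}$$
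The converse holds for all $\mathbf a,\mathbf b\in(0,\infty)^n$ if and only if $\psi$ is flat. The same statements hold in the concave case, with $\mathbf a\succeq^q\mathbf b$ as the condition and $S_{\mathbf a^\uparrow}\le_{\rm st}S_{\mathbf b^\uparrow}$ in (5.1).

*Proof.* The first assertion follows from Theorem 3.2 and Lemma 2.6 with $\phi=e_q$.

**(1) Suppose that $\psi$ is flat and that (5.1) holds.** Since $D$ is monotone, there are points $x_j$ with $[x_j/j,jx_j]\subset\psi(I)$ such that $D(x_ju)/D(x_j)\to1$ uniformly for $u\in[1/j,j]$. On this interval define
$$\Lambda_j(x)=\ell_p(1)+\int_1^xu^{p-1}\frac{D(x_j)}{D(x_ju)}\,du.$$
Then $\Lambda_j\to\ell_p$ locally uniformly. The function $\psi^{-1}$ is locally Lipschitz, with derivative $x^{p-1}/D(x)$ almost everywhere. Hence $\Lambda_j(x)$ is an increasing affine function of $\psi^{-1}(x_jx)$.

Let $Y_1\ge_{\rm lr}\dots\ge_{\rm lr}Y_n$ be independent, with log-concave densities of compact support in the domain of $e_p$. For large $j$, the variables $x_j\Lambda_j^{-1}(Y_i)$ are well defined, belong to $\mathcal L(\psi)$, and are ordered by likelihood ratio. Apply (5.1), divide by $x_j$, and let $j\to\infty$. The comparison in (5.1) then holds for $X_i=e_p(Y_i)$.

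Fix $k\le n$. Let $Y_1,\dots,Y_k$ have a common log-affine density on a compact interval $K$. Let the other $Y_i$ be uniform on $[\ell_p(\varepsilon),\ell_p(2\varepsilon)]$, which lies to the left of $K$ for small $\varepsilon$. Letting $\varepsilon\to0$ gives the comparison for the first $k$ summands alone. By Lemma 3.1,
$$\sum_{i\le k}\ell_q(a_i^\downarrow)\ge\sum_{i\le k}\ell_q(b_i^\downarrow)\qquad\text{or}\qquad\sum_{i\le k}\ell_q(a_i^\uparrow)\le\sum_{i\le k}\ell_q(b_i^\uparrow),$$
in the convex and concave cases respectively. This proves the converse.

**(2) Suppose that the condition in Definition 5.1 fails for some $R>1$.** Choose $a_1,a_2>0$ with $(a_1/a_2)^{1-q}=R^3$, and put $c_0=M_q(a_1,a_2)$.

Consider first the convex case, in which $a_1>a_2$. For $x=\psi(v)$ and $x'=\psi(v')$,
$$a_1x+a_2x'\ \ge\ 2c_0M_p(x,x')\ \ge\ 2c_0\,\psi\Big(\frac{v+v'}2\Big).\tag{5.2}$$
The first step is the reverse Hölder inequality, or the arithmetic–geometric mean inequality if $p=0$. The second step is the convexity of $V$. We claim that some $c>c_0$ satisfies
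$$a_1\psi(v)+a_2\psi(v')\ge2c\,\psi\Big(\frac{v+v'}2\Big)\qquad\text{for all }v,v'\in I.\tag{5.3}$$

If not, there is a sequence of pairs $(v,v')$ along which, in both steps of (5.2), the ratio of the two sides tends to $1$. On the closed segment $\{x,x'\ge0:a_1x+a_2x'=1\}$, the continuous extension of $M_p$ attains its maximum $1/(2c_0)$ only where $x'/x=R^3$. Thus, along the sequence,
$$x'/x\to R^3,\qquad\psi\Big(\frac{v+v'}2\Big)\Big/x\to M_p(1,R^3).$$
The convex functions
$$W(\theta)=\frac{V(v+\theta(v'-v))-V(v)}{V(v')-V(v)},\qquad0\le\theta\le1,$$
therefore satisfy $W(0)=0$, $W(1)=1$ and $W(1/2)\to1/2$. It follows that they converge uniformly to the identity, and that their right derivatives converge to $1$ locally uniformly in $(0,1)$.

At the parameter $\theta$ corresponding to $\psi^{-1}(R^kx)$, where $k=1,2$, the value of $W$ tends to
$$\frac{\ell_p(R^k)-\ell_p(1)}{\ell_p(R^3)-\ell_p(1)}\in(0,1).$$
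Both parameters thus stay away from $0$ and $1$, and so $D(R^2x)/D(Rx)\to1$. This contradicts the choice of $R$ and proves (5.3).

Now let $X_1\ge_{\rm lr}X_2$ be independent members of $\mathcal L(\psi)$, and put $\mathbf Y=(\psi^{-1}(X_1),\psi^{-1}(X_2))$. Let
$$A=\{\mathbf y\in I^2:a_1\psi(y_1)+a_2\psi(y_2)\le t\},$$
and define $A'$ by exchanging $a_1$ and $a_2$. Both sets are convex. Applying (5.3) in each coordinate shows that $c\psi(y_1)+c\psi(y_2)\le t$ on $\frac12(A+A')$. By Lemmas 2.4 and 2.5,
$$\mathsf P(cX_1+cX_2\le t)\ge\sqrt{\mathsf P(\mathbf Y\in A)\,\mathsf P(\mathbf Y\in A')}\ge\mathsf P(a_1X_1+a_2X_2\le t).$$
So (5.1) holds for $\mathbf a=(a_1,a_2)$ and $\mathbf b=(c,c)$. However, $\mathbf a\succeq_q\mathbf b$ fails because $c>c_0$.

In the concave case we have $a_1<a_2$. Hölder's inequality and the concavity of $V$ reverse both steps of (5.2), and $M_p$ has a unique minimum on the segment. The same argument gives the reverse of (5.3) with some $c\in(0,c_0)$. Defining $A$ and $A'$ with "$>t$" then gives $a_1X_1+a_2X_2\le_{\rm st}cX_1+cX_2$, although $\mathbf a\succeq^q\mathbf b$ fails.

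For $n>2$, append common weights, small in the convex case and large in the concave case. ∎

Every $e_p$ with $p\ne1$ is flat. Hence, for positive weights, the weak majorization conditions in Corollaries 4.7–4.10 of [5] are necessary as well as sufficient, for every $n\ge2$. This contrasts with Corollary 4.3. We close with three transforms that are not powers.

**Example 5.3.** In each case $I=(0,\infty)$, and the indices are computed from (2.1).

- Let $\psi(v)=e^v-1$. Then $1-\psi\psi''/\psi'^2=e^{-v}$, so $p_+=1$ and $p_-=0$. No transform $\phi$ gives an inequality in either direction, although $\psi$ is strictly convex.

- Let $\psi(v)=\cosh v$. Then $p_+=0$, and $D(\psi(v))=\tanh v$ tends to $1$, so $\psi$ is flat. The best $\phi$ is the exponential function, and (5.1) is equivalent to $\log\mathbf a\succeq_{\rm w}\log\mathbf b$.

- Let $\psi(v)=\log(v+e)$. Then $p_-=2$, and $D(x)=xe^{-x}$ for $x>1$. The best $\phi$ is the square root. Since
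$$\log D(x)-\log D(Rx)\ge R-1-\log R>0,$$
this $\psi$ is not flat. Even the best majorization condition is therefore not necessary, already for $n=2$.
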